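# THE SEARCH REGION AND THE CLUSTER SETS OF A PROJECTION ALGORITHM FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Matioli, Sosa and Yuan searches a ball around the current point for a nearly most violated Minty inequality and projects onto it. For a continuous operator with a Minty solution, its cluster points are known to be equilibria. We ask whether the sequence itself converges, allowing any convex body $B$ around the origin in place of the ball. In the plane, it converges for all such operators exactly when the boundary of $B$ contains no arc of a circle centred at the origin. Thus a box works and a disc does not. In dimension three or more, convergence fails for every $B$, already for a polynomial operator, whatever the parameters. We determine all possible cluster sets for every $B$ and every dimension. Failure also occurs, with exact searches, in two-player polynomial games in $\mathbb R^6$ whose losses are strongly convex in each player's own strategy. Given a Minty solution, convergence does hold in every dimension if the equilibrium set contains no triangle, or if the centre of the search region is rounded to a lattice.

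*Key words and phrases.* Generalized Nash equilibrium, local Minty solution, projection method, cluster set, support function.

## 1. Introduction

Consider a game whose players share a nonempty closed convex feasible set $K\subset\mathbb R^n$. Player $i$ controls a block $x_i$ of the vector $x$ and has a continuously differentiable loss $h_i$, pseudo-convex in $x_i$. The Generalized Nash Equilibrium Problem (GNEP) asks for a point of $K$ at which no player can gain by a feasible change of his own block. See [7] for a survey.

Let $F=[\nabla_i h_i]_i$. Each $y\in K$ defines a Minty inequality $\langle F(y),y-x\rangle\ge0$ in the unknown $x$. A point satisfying all of them is a *Minty solution*. Iusem and Sosa [8] project successively onto nearly most violated inequalities, searching for $y$ in sets that exhaust $K$. A recent method with a global search is [5]. Matioli, Sosa and Yuan [11] made the search local, restricting it to a ball around the current iterate. In their experiments the ball is a box. They proved that if a Minty solution exists, then every cluster point solves the GNEP.

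With a global search, a cluster point is itself a Minty solution, and the whole sequence converges to it. With a local search this argument is lost. We therefore ask:

*Does the sequence still converge, and does it matter whether the ball is round or is a box?*

Let the search region be a translate of a compact convex set $B$ with $0\in\operatorname{int}B$. Let $F$ be continuous with a Minty solution $\bar x$. The answers are as follows.

- If $n=2$, the support function of $B$, evaluated at $x-\bar x$, is constant on the cluster set (Theorem 3.5). This forces convergence for every $\ell_p$ ball with $p\neq2$.
- If $n\ge3$, then for every $B$ there is a polynomial $F$ and a starting point from which no run converges (Theorem 4.1).
- The possible cluster sets with more than one point are exactly the compact connected subsets of spheres centred at $\bar x$, subject in the plane to the support function condition (Theorem 4.3).
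- In every dimension the sequence converges if the equilibrium set contains no triangle (Theorem 3.2). After an arbitrarily small change of the search region, it always converges (Theorem 3.6).

The algorithm uses only $F$ and $K$, so we state these results for operators. Proposition 4.5 turns the examples into two-player games, at the price of doubling the dimension.

For methods that use local information, a Minty solution usually gives a statement about cluster points only, as in [10, Theorem 6]. Ye and He [15] and Burachik and Díaz Millán [4] obtain convergence of the whole sequence by keeping all previous cuts. Liu and Yang [9] and Wang, Liu and Yang [14] avoid this memory. They assume that $F$ is Lipschitz and quasimonotone, and that its non-Minty zeros are finite in number or suitably separated. Theorems 3.2 and 3.6 use one cut per iteration and need none of these assumptions. They do require the local minimization of [11].

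Section 2 recalls the facts we need. Section 3 contains the convergence theorems, and Section 4 shows that they are sharp.

## 2. Previous results

From now on $F\colon K\to\mathbb R^n$ is any continuous operator, and norms and projections are Euclidean. As in [11], put
$$f(y,x)=\langle F(y),y-x\rangle,\qquad L_f(y)=\{x\in K: f(y,x)\ge0\}.$$
We use three solution sets:
$$M=\bigcap_{y\in K}L_f(y),\qquad M_B=\{x\in K: f(y,x)\ge0\ \ \forall y\in K\cap(x+B)\},$$
$$S=\{x\in K:\langle F(x),y-x\rangle\ge0\ \ \forall y\in K\}.$$
When $F$ comes from a game, every point of $S$ solves the GNEP.

The support function of $B$ is $\sigma_B(e)=\max_{w\in B}\langle w,e\rangle$. A *continuum* is a nonempty compact connected set. A *triangle* is the convex hull of three non-collinear points.

**Lemma 2.1** ([11, proof of Lemma 2.3]). *If $x\in K$ and $f(y,x)\ge0$ for all $y\in K$ near $x$, then $x\in S$. In particular, $M\subset M_B\subset S$.*

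*Proof.* For $z\in K$ take $y=x+t(z-x)$, divide by $t$, and let $t\downarrow0$. □

The next inequality is standard; see [11, inequality (8)].

**Lemma 2.2.** *Let $p$ be the projection of $x$ onto a closed convex set containing $z$, and let $x^+=x+\lambda(p-x)$ with $\lambda\in(0,2)$. Then*
$$\|x^+-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\|x-p\|^2 .$$

## 3. The algorithm

We absorb the limiting radius of [11] into $B$. The parameters are $\alpha\in(0,1)$, relaxations $\lambda_m\in[\alpha,2-\alpha]$, positive tolerances $\varepsilon_m\downarrow0$, and positive radii $\delta_m\uparrow1$.

**Algorithm 3.1.** Start from $x^0\in K$. At iteration $m$:

a) Choose $y^m\in K\cap(x^m+\delta_mB)$ with
$$f(y^m,x^m)\le\min\{f(y,x^m):y\in K\cap(x^m+\delta_mB)\}+\varepsilon_m. \tag{1}$$

b) Put $p^m=P_{L_f(y^m)}(x^m)$ and $x^{m+1}=x^m+\lambda_m(p^m-x^m)$.

A *run* is a pair of sequences generated in this way. As in [11], its iterates are understood to lie in $K$, which is automatic if $\lambda_m\le1$. The run is *exact* if every $y^m$ attains the minimum in (1). We write $C$ for the set of cluster points of $\{x^m\}$.

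A point $\bar x$ is an *anchor* of the run if $\bar x\in L_f(y^m)$ for all large $m$. Having an anchor is the hypothesis of [11, Theorem 3.4(i)]. Every point of $M$ is an anchor of every run.

The following lemma is essentially contained in [11]. We prove it because $B$ is now arbitrary.

**Lemma 3.1.** *Let a run have an anchor $\bar x$.*

1. *The sequence $\|x^m-\bar x\|$ is eventually nonincreasing, with a limit $R$, and $p^m-x^m\to0$.*
2. *$C\subset M_B$.*
3. *$C$ is a continuum in the sphere $\|x-\bar x\|=R$.*

*Proof.* Item (1) follows from Lemma 2.2. Hence $\{x^m\}$, $\{y^m\}$ and $\{F(y^m)\}$ are bounded. Since $f(y^m,p^m)\ge0$, we get
$$\liminf_{m\to\infty} f(y^m,x^m)\ge0. \tag{2}$$

Let $x^*\in C$ and $y\in K\cap(x^*+\operatorname{int}B)$. Along a subsequence tending to $x^*$, the point $y$ is eventually admissible in (1). Thus $f(y,x^*)\ge0$. Approaching the other points of $K\cap(x^*+B)$ along segments from $x^*$ gives item (2).

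A bounded sequence whose increments tend to zero has a connected cluster set, by Ostrowski's theorem [13]. This gives item (3). □

**Theorem 3.2.** *If $S\setminus M$ contains no triangle, then every run with an anchor converges to a point of $M_B$.*

*Proof.* Suppose that $C$ has more than one point. A cluster point in $M$ would be an anchor with $R=0$, so $C\cap M=\emptyset$.

Fix $x^*\in C$. Choose $r>0$ so that $B$ contains the ball of radius $3r$ about $0$, and $M$ misses the closed ball of radius $r$ about $x^*$. Since $C$ has no isolated points, it has three distinct points within distance $r$ of $x^*$. They lie on a sphere, so they span a triangle $T$.

If $y\in K$ and $\|y-x^*\|\le2r$, then all three points lie in $L_f(y)$ by Lemma 3.1(2). Hence $T\subset L_f(y)$. Lemma 2.1 now gives $T\subset S\setminus M$, a contradiction. □

**Remark 3.3.** The theorem allows curves and curved surfaces of equilibria, and its analogue for the extragradient method is false.

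To see this, let $J$ be the counterclockwise rotation by $\pi/2$, and take $F(x)=(\|x\|^2-1)^2Jx$ on $\mathbb R^2$. Then $0\in M$, and $S$ consists of the origin and the unit circle. So Algorithm 3.1 always converges. On the other hand, suppose $\eta=\|x\|^2-1$ is small and positive. An extragradient step of fixed size $\tau$ lowers $\eta$ by $(1+o(1))\tau^2\eta^4$ and turns $x$ clockwise by $(1+o(1))\tau\eta^2$. Thus $\eta_m\asymp m^{-1/3}$, and the total angle is infinite.

We now show how the shape of $B$ enters. Let $n=2$, and consider a nonconvergent run with anchor $0$. Then $R>0$, and $C$ is an arc or a whole circle. Put
$$e(\theta)=(\cos\theta,\sin\theta),\qquad \psi(\theta)=\sigma_B(e(\theta)).$$
For large $m$ write $x^m=r_me(\theta_m)$, where $r_m\downarrow R$, $\theta_m\in\mathbb R$ and $\theta_{m+1}-\theta_m\to0$. The next lemma says that late iterates cannot travel along $C$ in a direction in which $\psi$ increases.

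**Lemma 3.4.** *Suppose that $x^*=R\,e(\theta)$ is interior to $C$ relative to the circle, and that $\psi'(\theta)$ exists and is positive. For every small $\xi>0$ there is $m_0$ such that*
$$\theta_a\le\theta+2\pi k-\xi\quad\text{and}\quad\theta_b\ge\theta+2\pi k+\xi \tag{3}$$
*cannot both hold with $m_0\le a<b$ and $k\in\mathbb Z$. If $\psi'(\theta)<0$, the same is true for crossings in the opposite direction.*

*Proof.* The second assertion follows from the first by reflection. For the first, we claim that there is a constant $A$ such that
$$\theta_{m+1}-\theta_m\le A(r_m-r_{m+1}) \tag{4}$$
whenever $m$ is large and $x^m$ is close to $x^*$.

The claim suffices. In (3) we may assume that all intermediate angles lie between the two thresholds. Summing (4) then gives $2\xi\le A(r_a-R)$, which fails for large $a$.

Write $e=e(\theta)$ and $d=e'(\theta)$. If the claim is false, there is a subsequence along which
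$$x^m\to x^*,\qquad \theta_{m+1}>\theta_m,\qquad r_m-r_{m+1}=o(\theta_{m+1}-\theta_m).$$
Along it, $(p^m-x^m)/\|p^m-x^m\|\to d$. Since $x^m\in K$ and $p^m\neq x^m$, we have $f(y^m,x^m)<0$. Passing to a further subsequence, let
$$F(y^m)/\|F(y^m)\|\to\nu,\qquad y^m-x^m\to w\in B .$$
From $f(y^m,x^m)<0\le f(y^m,p^m)$ we obtain $\langle\nu,w\rangle=0$. From $f(y^m,0)\ge0$ we then obtain $\langle\nu,e\rangle\ge0$.

We next show that $\nu=-d$. Otherwise either $\langle\nu,e\rangle>0$ or $\nu=d$. In both cases $\zeta=-e-sd$ satisfies $\langle\nu,\zeta\rangle<0$ for small $s>0$. The set $K$ contains $0$ and an arc around $x^*$, so $z=x^*+t\zeta\in K$ for small $t>0$.

Since $\langle\nu,x^*+w-z\rangle>0$, we have $z\in L_f(y^m)$ for large $m$ in the subsequence. Therefore $\langle p^m-x^m,z-p^m\rangle\ge0$. In the limit this gives $\langle d,\zeta\rangle\ge0$, which is false. So $\nu=-d$, and consequently $w=\omega e$ for some $\omega\in\mathbb R$.

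*Case $\omega<0$.* Fix $t_0\in(0,1)$ with $t_0|\omega|<R$. We have $\|x^m\|\ge R$, while $x^m+t_0(y^m-x^m)\to(R+t_0\omega)e$. So for large $m$, some point
$$z^m=x^m+t_m(y^m-x^m),\qquad 0\le t_m\le t_0,$$
has norm $R$. Its direction tends to $e$, so eventually $z^m\in C$. Also $y^m-z^m\in B$. But
$$f(y^m,z^m)=(1-t_m)f(y^m,x^m)<0,$$
contradicting Lemma 3.1(2).

*Case $\omega\ge0$.* Let $w_0$ be any maximizer of $\langle\cdot,e\rangle$ on $B$. Since $\psi(\cdot)\ge\langle w_0,e(\cdot)\rangle$, with equality at $\theta$, we have $\langle w_0,d\rangle=\psi'(\theta)>0$. Hence $w$ is not a maximizer, that is, $\omega<\psi(\theta)$.

The point $(\omega/\psi(\theta))w_0$ is therefore interior to $B$, and it has the form $w+sd$ with $s\ge0$. So $w+s_0d\in\operatorname{int}B$ for some $s_0>0$. By convexity, for small $t>0$ the point $z=R\,e(\theta-t)\in C$ satisfies
$$x^*+w-z=w+Rt\,d+O(t^2)\in\operatorname{int}B .$$
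Thus $y^m\in z+B$ for large $m$ in the subsequence, and Lemma 3.1(2) gives $f(y^m,z)\ge0$. In the limit,
$$0\le\langle\nu,x^*+w-z\rangle=-R\sin t,$$
again a contradiction. □

**Theorem 3.5.** *Let $n=2$. For every run with an anchor $\bar x$, the function $x\mapsto\sigma_B(x-\bar x)$ is constant on $C$. Consequently, the run converges if $\partial B$ contains no arc of a circle centred at $0$.*

*Proof.* We may assume that $\bar x=0$ and that the run does not converge. The function $\psi$ is Lipschitz and periodic.

If $\{\theta_m\}$ is unbounded above, then $C$ is the whole circle, and for every $\theta$ crossings (3) occur arbitrarily late. By Lemma 3.4, $\psi'\le0$ almost everywhere, so $\psi$ is constant. The case where $\{\theta_m\}$ is unbounded below is symmetric.

Otherwise let $\theta_-<\theta_+$ be the lower and upper limits of $\{\theta_m\}$. Then $C=R\,e([\theta_-,\theta_+])$. Every compact subinterval of $(\theta_-,\theta_+)$ is crossed infinitely often in both directions. Hence $\psi'=0$ almost everywhere there, and the first assertion follows.

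Finally, suppose that $\psi\equiv\rho$ on an open interval. For $\theta$ in it, a maximizer of $\langle\cdot,e(\theta)\rangle$ on $B$ is orthogonal to $e'(\theta)$, so it equals $\rho e(\theta)$. Thus $\partial B$ contains an arc of the circle of radius $\rho$ about $0$. □

Section 4 shows that no choice of $B$ works when $n\ge3$. There is nevertheless a simple remedy.

Fix $\gamma>0$. Take a lattice so fine that a nearest lattice point $c(x)$ always satisfies $\pm(x-c(x))\in\gamma B$. Put $U(x)=c(x)+(1+\gamma)B$, so that
$$x+B\subset U(x)\subset x+(1+2\gamma)B .$$

**Algorithm 3.2.** Run Algorithm 3.1 with $U(x^m)$ in place of $x^m+\delta_mB$.

The proof below adapts the classical argument for products of finitely many projections or paracontractions [2, 6]. Here the cuts are infinite in number, and it is the search regions that form a finite family.

**Theorem 3.6.** *For all $n$, $B$ and $\gamma$, every run of Algorithm 3.2 with an anchor converges to a point of $M_B$.*

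*Proof.* Lemma 3.1 and (2) hold with the same proofs. The iterates are bounded, so only finitely many regions $U(x^m)$ occur.

Fix $x^*\in C$. Let $\mathcal U$ consist of the regions $U$ for which $x^*$ is a cluster point of the subsequence $\{x^m:U(x^m)=U\}$. Passing to the limit in (1) and (2) gives
$$x^*\in L_f(y)\qquad\text{for all }U\in\mathcal U\text{ and all }y\in K\cap U .$$
This includes the boundary points of $U$, because $U$ does not move.

By finiteness, there is $r>0$ such that $U(x^m)\in\mathcal U$ whenever $m$ is large and $\|x^m-x^*\|<r$. For such $m$ we have $x^*\in L_f(y^m)$, so Lemma 2.2 gives $\|x^{m+1}-x^*\|\le\|x^m-x^*\|$. The distance to $x^*$ is therefore eventually nonincreasing. It tends to zero along a subsequence, so $x^m\to x^*$. □

## 4. Nonconvergent runs

Spirals are a familiar source of nonconvergence, both for descent methods [1] and for abstract Fejér monotone sequences [3]. For descent methods, analyticity excludes them under suitable step conditions [1]. Here it does not.

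**Problem 1.** Let $n\ge3$, and let $B$ be arbitrary. After a rotation and a change of scale, $e_n=(0,\dots,0,1)$ is a point of $B$ of largest norm. Write $y=(v,z,t)\in\mathbb R^2\times\mathbb R^{n-3}\times\mathbb R$, and put
$$K=[-3,3]^{n-1}\times[0,1],\qquad q(v)=\frac{\|v\|^2-1}{16},$$
$$F(v,z,t)=\bigl(t\,q(v)^3Jv,\ 0,\ (1-t)^2\bigr).$$

**Theorem 4.1.** *In Problem 1 we have $0\in M$. Let $x^0=(u^0,0,0)$ with $1<\|u^0\|^2\le2$. Then every run of Algorithm 3.1 from $x^0$, exact or not and with any parameters, has the circle $\{(u,0,0):\|u\|=1\}$ as its cluster set.*

*Proof.* For $x=(u,0,0)$,
$$f(y,x)=t\bigl[(1-t)^2-q(v)^3\langle Jv,u\rangle\bigr]. \tag{5}$$
Taking $u=0$ shows that $0\in M$.

Suppose that $\eta=\|u\|^2-1\in(0,1]$, and let $y\in K\cap(x+B)$ be the point chosen at $x$. If $f(y,x)\ge0$, the iterate does not move. Assume that $f(y,x)<0$.

Since $B$ lies in the unit ball, $\|v-u\|^2\le1-t^2\le2(1-t)$. Using (5) and $\langle Jv,u\rangle=\langle J(v-u),u\rangle$, we obtain
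$$\tfrac14\|v-u\|^4\le(1-t)^2<2|q(v)|^3\|v-u\|.$$
Thus $\|v-u\|<2|q(v)|$. As $\|v\|+\|u\|\le4$, it follows that
$$|q(v)-q(u)|\le\tfrac14\|v-u\|<\tfrac12|q(v)|.$$
Hence $0<q(v)<2q(u)$, and so $\|v-u\|<\eta/4$. By (5), also $\langle Jv,u\rangle>0$. The direction of $v$ is therefore obtained from that of $u$ by a clockwise turn through an acute angle $\varphi$ with $\sin\varphi\le\eta/4$.

Setting the last $n-2$ coordinates of a point of $L_f(y)$ to zero keeps it in $L_f(y)$ and does not increase its distance to $x$. So the projection of $x$ is $(u-\mu Jv,0,0)$, where $0<\mu\le\langle Jv,u\rangle/\|v\|^2$. Identifying $\mathbb R^2$ with $\mathbb C$, the next iterate is $(u^+,0,0)$ with
$$u^+=u\,(1-\ell\sin\varphi-i\ell\cos\varphi),\qquad 0<\ell<2\sin\varphi\le\eta/2 .$$
In particular $\|u^+\|^2=\|u\|^2(1-2\ell\sin\varphi+\ell^2)$, which gives
$$(1-\ell)\eta\le\eta^+<\eta . \tag{6}$$
Moreover, $u$ turns clockwise through an angle of at least $\ell/2$.

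By induction these statements hold at every step, with $\ell_m=0$ when the iterate does not move. So the positive numbers $\eta_m$ are nonincreasing.

We claim that $\eta_m\to0$. Otherwise there is a cluster point $x=(u,0,0)$ with $q(u)>0$. Let $B$ contain the ball of radius $r>0$ about $0$. For $t\in(0,1)$ put
$$y=x+te_n+(1-t)\bigl(-rJu/\|u\|,0,0\bigr)\in K\cap(x+B).$$
Then $f(y,x)=t(1-t)\bigl[1-t-r\|u\|q(v)^3\bigr]$, which is negative for $t$ near $1$. This contradicts Lemma 3.1(2).

Since $\ell_m\le1/2$, (6) now forces $\sum\ell_m=\infty$. Also $\ell_m\to0$. The iterates therefore wind infinitely often, with vanishing steps, while approaching the unit circle. □

For $n=3$, this $F$ has no zero in the interior of $K$, so $S\subset\partial K$. Thus "triangle" cannot be replaced by "tetrahedron" in Theorem 3.2.

Dimension three is also the smallest possible for a polynomial example. In the plane, a triangle in $S$ forces a polynomial $F$ to vanish identically. On the line there are no triangles.

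To find all cluster sets, we need a way to prescribe a run.

**Lemma 4.2.** *Let $n\ge2$. Let $\{x^m\}$ be bounded, with cluster set $C$, and write $x^m-x^{m+1}=s_m\nu_m$ with $s_m>0$ and $\|\nu_m\|=1$. Suppose that points $y^m$ satisfy*

- *(a) $y^m-x^m\in\operatorname{int}B$ and $\langle\nu_m,y^m-x^{m+1}\rangle=0$;*
- *(b) $\langle\nu_m,x^{m+1}\rangle>0$;*
- *(c) $y^m\notin C+B$.*

*Then, for any prescribed tolerances, $\{x^m\}$ is generated by a run of Algorithm 3.1 with $K$ a cube, $F\in C^\infty(\mathbb R^n)$, $0\in M$, $\lambda_m=1$, and suitable strictly increasing radii. The run can be made exact, with unique minimizers, if in addition*

- *(d) $\langle\nu_m,x^k-x^{m+1}\rangle<0$ whenever $k\ge m+2$ and $y^m\in x^k+B$.*

*Proof.* By (c), a small ball about $y^m$ meets only finitely many of the sets $x^k+B$. So the hypotheses survive a small displacement of $y^m$ orthogonal to $\nu_m$. We may therefore assume that the $y^m$ are distinct and that $y^m\ne x^{m+1}$.

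All cluster points of $\{y^m\}$ lie in $C+B$. Hence there are pairwise disjoint closed balls $V_m$ centred at $y^m$ that miss $C+B$ and $x^{m+1}$. On $V_m$ define
$$N_m(y)=\nu_m-\frac{\langle\nu_m,y-x^{m+1}\rangle}{\|y-x^{m+1}\|^2}\,(y-x^{m+1}).$$
Then $N_m(y^m)=\nu_m$ and $N_m(y)\perp y-x^{m+1}$. By (a) and (b), we can shrink $V_m$ so that $\langle N_m(y),\nu_m\rangle>0$ and $\langle N_m(y),y\rangle>0$ on it.

Let $\chi_m\colon\mathbb R^n\to[0,1]$ be smooth, supported in the interior of $V_m$, and equal to $1$ only at $y^m$. Put
$$F=\sum_m c_m\,\frac{\chi_mN_m}{s_m\langle N_m,\nu_m\rangle}.$$
We take $c_m>0$ so small that the $m$-th term has $C^m$ norm at most $2^{-m}$. Then $F$ is smooth and $\langle F(y),y\rangle\ge0$ everywhere. Moreover,
$$f(y,x^m)=-c_m\chi_m(y),\qquad f(y,x^{m+1})=0\qquad(y\in V_m). \tag{7}$$

Let $K$ be a cube containing $0$ and both sequences. Then $0\in M$. Since $F(y^m)$ is a positive multiple of $\nu_m$, we have $P_{L_f(y^m)}(x^m)=x^{m+1}$. By (a), there are strictly increasing $\delta_m\uparrow1$ with $y^m\in x^m+\delta_mB$.

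Require also that $|f(\cdot,x^k)|\le\varepsilon_k$ on $V_m$ for the finitely many $k$ such that $x^k+B$ meets $V_m$. This is a further smallness condition on $c_m$. The minimum in (1) at step $k$ is then at least $-\varepsilon_k$, while $f(y^k,x^k)<0$. So (1) holds.

Now assume (d). At the outset, shrink $V_m$ so that for each $k\ge m+2$, either $V_m$ misses $x^k+B$, or $\langle N_m(y),y-x^k\rangle>0$ on $V_m$. Only finitely many $k$ need attention. Choose the $c_m$ successively so that also $|f(\cdot,x^k)|<c_k$ on $V_m$ for every $k<m$.

On $x^k+B$, the function $f(\cdot,x^k)$ is then nonnegative in the balls $V_m$ with $m<k$. It exceeds $-c_k$ in those with $m>k$, and it vanishes outside all the balls. By (7), its unique minimizer is $y^k$. □

**Theorem 4.3.** *Fix $n\ge2$, the body $B$, a point $\bar x$, and a set $C\subset\mathbb R^n$ with more than one point. The following are equivalent.*

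i) *For some $K$, $F$ and parameters, $C$ is the cluster set of a run of Algorithm 3.1 with anchor $\bar x$.*

ii) *$C$ is a continuum in a sphere centred at $\bar x$ and, if $n=2$, the function $\sigma_B(\cdot-\bar x)$ is constant on $C$.*

*When (ii) holds, one can take $F\in C^\infty$, $K$ a cube, $\bar x\in M$ and $\lambda_m=1$, with any prescribed tolerances. If $n=2$, or if $B$ is a Euclidean ball centred at $0$, the run can be taken exact, with unique minimizers.*

*Proof.* Lemma 3.1 and Theorem 3.5 show that (i) implies (ii). Assume (ii), with $\bar x=0$ and a sphere of radius $R$.

A continuum contains arbitrarily fine and arbitrarily dense finite chains that start and end at a given point. Concatenating such chains gives unit vectors $g_1,g_2,\dots$ in $C/R$, with $g_{j+1}-g_j\to0$ and with cluster set $C/R$.

*Case 1: $n\ge3$ and $B$ is arbitrary.* Join consecutive $g_j$ by shortest great-circle arcs, each traversed in unit time. This gives a Lipschitz curve $g(t)$, $t\ge0$. Put $\Gamma(t)=(R+2^{-t})g(t)$. We shall follow $\Gamma$ by a zigzag.

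Fix $t$, and let $x=\Gamma(t)$. Since $\|x\|>R$, comparing support functions in the direction $x$ shows that the open set
$$\{w\in\operatorname{int}B:\ x+w\notin C+B\}$$
is nonempty. As $n\ge3$, it contains $w_1,w_2$ such that $x,w_1,w_2$ are linearly independent.

For $t'<t''$ near $t$, put $\Delta=\Gamma(t'')-\Gamma(t')$. The curve is Lipschitz and its norm has negative derivative. Hence $\langle\Delta,x\rangle\le-c\|\Delta\|$ for some $c>0$ depending only on $t$. Let $d_1\in\operatorname{span}\{x,w_1,w_2\}$ solve
$$\langle d_1,w_1\rangle=0,\qquad\langle d_1,w_2\rangle=\langle\Delta,w_2\rangle,\qquad\langle d_1,x\rangle=\tfrac12\langle\Delta,x\rangle,$$
and put $d_2=\Delta-d_1$. For $i=1,2$ we then have
$$d_i\perp w_i,\qquad\|d_i\|=O(\|\Delta\|),\qquad\langle d_i,x\rangle\le-\tfrac c2\|\Delta\|.$$

Go from $\Gamma(t')$ to $\Gamma(t'')$ by the two steps $d_1,d_2$. To step $d_i$, attach the point $y$ obtained by adding $w_i$ to the endpoint of that step. If $t',t''$ lie in a small enough neighbourhood of $t$, both steps satisfy (a), (b) and (c). We may also require that this neighbourhood and both steps have length at most $2^{-t}$.

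By compactness of bounded intervals, there is a partition $0=t_0<t_1<\cdots\to\infty$ in which each consecutive pair lies in such a neighbourhood. The resulting sequence has cluster set $C$, and Lemma 4.2 applies.

*Case 2: $n=2$, or $B$ is a Euclidean ball centred at $0$.* Here $\sigma_B$ has a constant value $\rho$ on $C/R$. We first choose unit vectors $u_m$, for $m\ge m_0$ with $m_0$ large, such that:

- their cluster set is $C/R$;
- the angle between $u_m$ and $u_{m+1}$ is $1/m$;
- $\sigma_B=\rho$ on all unit vectors within angle $m^{-1/2}$ of $u_m$.

In the plane, go around $C/R$ if it is the whole circle. If it is a proper arc, go back and forth, reversing only when this is needed to stay at angle at least $m^{-1/2}$ from its ends.

For a Euclidean ball the last requirement is automatic. Start at $g_1$ and treat the $g_j$ as successive targets. At step $m$, discard targets until the current one is at angle greater than $1/m$ from $u_m$, and then move towards it through angle $1/m$. Such a target exists because $C$ has more than one point. Every target is eventually discarded because $\sum1/m=\infty$. Since $g_{j+1}-g_j\to0$, the cluster set is $C/R$.

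In both situations, $\rho u\in B$ for every unit vector $u$ at angle less than $m^{-1/2}$ from $u_m$. In the plane this was shown at the end of the proof of Theorem 3.5.

Put $A=R+R^2/\rho$, $r_m=R+A/m$ and $x^m=r_mu_m$. Then $s_m=(R+o(1))/m$, and
$$a_m:=\langle\nu_m,x^{m+1}\rangle=\frac{r_{m+1}\bigl(r_m\cos(1/m)-r_{m+1}\bigr)}{s_m}=\frac{A-R/2+o(1)}{m}.$$
This proves (b) for large $m$.

Write $x^{m+1}=a_m\nu_m+b_mw_m$, where $w_m\perp\nu_m$ is a unit vector and $b_m>0$. Then $b_m=r_{m+1}-O(m^{-2})$ and $w_m=u_m+O(1/m)$. In particular, $\sigma_B(w_m)=\rho$. Define
$$y^m=x^{m+1}+(\rho-s_m^2/\rho)\,w_m .$$
The vector $y^m-x^m$ has direction $u_m+O(1/m)$ and squared norm $\rho^2-s_m^2+s_m^4/\rho^2<\rho^2$. This proves (a). Next,
$$\langle y^m,w_m\rangle=r_{m+1}+\rho-O(m^{-2})>R+\sigma_B(w_m),$$
which proves (c).

For (d), suppose that $y^m\in x^k+B$ and $\langle\nu_m,x^k-x^{m+1}\rangle\ge0$. The first condition gives $\langle w_m,x^k-x^{m+1}\rangle\ge-s_m^2/\rho$. Hence $\langle x^{m+1},x^k-x^{m+1}\rangle\ge-b_ms_m^2/\rho$. Since $A>R^2/\rho$,
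$$r_k\ge r_{m+1}-s_m^2/\rho>r_{m+2}$$
for large $m$. So $k\le m+1$, which proves (d). Discard finitely many terms and apply Lemma 4.2. □

**Corollary 4.4.** *Algorithm 3.1 converges for all $K$, all continuous $F$ with $M\ne\emptyset$, and all runs if and only if either $n=1$, or $n=2$ and $\partial B$ contains no arc of a circle centred at $0$. The same criterion holds if only exact runs are considered.*

*Proof.* Sufficiency follows from Theorems 3.2 and 3.5. If $n=2$ and $\partial B$ contains such an arc, then $\sigma_B$ is constant on the corresponding unit vectors, and Theorem 4.3 gives a nonconvergent exact run. For $n\ge3$, use Theorem 4.1. □

The operators above need not come from losses that are pseudo-convex in each player's own variable. We now supply such losses by making two players imitate each other, a device in the spirit of [12].

**Proposition 4.5.** *Let $K\subset\mathbb R^n$ be compact and convex, and let $F\in C^2(\mathbb R^n)$ have a Minty solution $\bar x$ on $K$. Let $\widetilde B\subset\mathbb R^n\times\mathbb R^n$ be a search body invariant under exchange of the factors, and put $B=\{w:(w,w)\in\widetilde B\}$. Consider the two-player game on $K\times K$ with losses*
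$$h_1(x,x')=\langle F(x'),x\rangle+\tfrac\Lambda2\|x-x'\|^2,\qquad h_2(x,x')=h_1(x',x).$$
*For large $\Lambda$, each loss is strongly convex in its owner's strategy, and $(\bar x,\bar x)$ is a Minty solution of the game. Its exact runs from $(x^0,x^0)$ with search body $\widetilde B$ have iterates $(x^m,x^m)$, where $\{x^m\}$ is an exact run for $F$, $K$ and $B$.*

*Proof.* Strong convexity is clear. The operator of the game is
$$G(x,x')=\bigl(F(x')+\Lambda(x-x'),\ F(x)-\Lambda(x-x')\bigr).$$
Write $(x,x')=(y+d,y-d)\in K\times K$, and let $z\in K$. Then $\langle G(x,x'),(x,x')-(z,z)\rangle$ equals
$$\langle F(y-d)+F(y+d),y-z\rangle+\langle F(y-d)-F(y+d),d\rangle+4\Lambda\|d\|^2 .$$
By Taylor's formula and compactness, this is at least $2f(y,z)+\|d\|^2$ for large $\Lambda$, with equality when $d=0$. Taking $z=\bar x$ proves the Minty property.

If $(x,x')$ is admissible in the search around $(z,z)$, then so is $(y,y)$, by symmetry and convexity. The minimizers are therefore exactly the points $(y,y)$ for which $y$ minimizes the original search. The set defined by the cut at $(y,y)$ is invariant under exchange of the factors. So the projection of $(z,z)$ onto it lies on the diagonal, and it equals $(P_{L_f(y)}z,P_{L_f(y)}z)$. □

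**Corollary 4.6.** *For every $\ell_p$ ball in $\mathbb R^6$, $1\le p\le\infty$, there is a two-player game with a Minty solution and a starting point from which no exact run of Algorithm 3.1 converges. Its strategy sets are polytopes, and its losses are polynomials, strongly convex in each player's own strategy. For the Euclidean ball there is such a game in $\mathbb R^4$ with $C^\infty$ losses in place of polynomial ones.*

*Proof.* Apply Proposition 4.5 to Theorem 4.1 with $n=3$, and to Theorem 4.3 with $n=2$. □

We close with three comments on the scope of these results.

1. Corollary 3.5 of [11] cannot be strengthened to convergence of the whole sequence, either for round balls or for boxes. Algorithm 3.2 gives that conclusion under the same hypothesis.
2. Our results concern the search rule (1). They do not cover the linearized rule used in the computations of [11].
3. For $n\ge3$ and a general body $B$, our realization of an arbitrary continuum uses the positive tolerances in (1). Theorem 4.1 realizes a circle by exact runs, but we do not classify the cluster sets of exact runs in that case.
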